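# Learning Disjunctive Temporal Event Definitions in Polynomial Time from Positive Examples and Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Fern, Givan, and Siskind learn temporal events by computing least-general generalizations in AMA, the language of conjunctions of timelines. This takes exponential time even for two examples. We study the dual language OMA, the disjunctions of timelines, which defines every event of their internal positive event logic. We give a specific-to-general algorithm that exactly learns OMA from membership and equivalence queries in polynomial time. If the smallest OMA definition of the target has $s$ states, the algorithm receives at most $s$ counterexamples, all positive, and returns that definition. The bound does not depend on the number of propositions, and no deterministic polynomial-time learner has a sublinear one. With random positive examples and membership queries, $O((s+\log(1/\delta))/\epsilon)$ examples suffice, and the result has no false positives. Conjunction behaves differently. Even with membership queries, learning a conjunction of two timelines is as hard as learning Boolean formulas, so it is intractable if inverting RSA is. Learning a conjunction of three-state timelines is as hard as learning CNF.

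## 1. Introduction

Someone who has watched an event a few times can find out what defines it by asking about variations. Would it still be *picking up* if the block had not been touching the table? Would it still count if this phase were skipped? We show that such questions change the complexity of learning temporal events.

Fern, Givan, and Siskind (2002), henceforth FGS, describe events by *timelines*. A timeline is a sequence of conjunctive conditions that hold over consecutive intervals of arbitrary duration. FGS want to learn readable definitions efficiently from a few positive examples. Their learner returns the least-general generalization (LGG) of the examples in AMA, the conjunctions of timelines. They prove that the LGG of two examples can be exponentially large, so their implementation limits timelines to a few states. They also report that the learned definitions are often hard to read. Their analysis leaves open whether timelines of unbounded length can be learned efficiently by any method.

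We answer this question for learners that may ask *membership queries*, that is, whether a given movie is an instance of the event. Our algorithm handles arbitrary disjunctions of timelines, which we call OMA formulas. It has the following properties (Theorems 7 and 8).

- It runs in time polynomial in the size of the examples and in the number $s$ of states in the smallest OMA definition of the target. The number and length of the timelines are unrestricted.
- It needs at most $s$ counterexamples, and it never overgeneralizes.
- It returns the smallest OMA definition, which is unique.

OMA has the expressive power of the internal positive event logic (IPEL) of FGS, which contains AMA. However, an OMA definition can be exponentially larger than an equivalent AMA definition. We show that this matters. Under standard cryptographic assumptions, no learner is polynomial in AMA size, even for conjunctions of two timelines, and even with membership queries (Theorem 13). Under the same assumptions, membership queries are needed already for a single timeline (Proposition 14).

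Section 2 describes the learner informally, and Section 3 defines the language. Section 4 develops and analyzes the algorithm. Section 5 proves lower bounds. Section 6 extends the algorithm to physically constrained queries and relational data. Sections 7 and 8 discuss related work and conclude.

## 2. Learner Overview

A movie is a sequence of frames, each a set of true propositions. It can be read as a timeline, and it is then the most specific timeline that covers itself. We can generalize it by deleting a proposition or by replacing two adjacent frames with their intersection. Membership queries tell us which of these steps keep the movie inside the target event. We call it *critical* when none does.

For monotone DNF, the analogous process ends at a term of the target (Angluin, 1988). For timelines it need not, because one frame can satisfy several consecutive states. Consider the target $\mathbf{true};a;b;c;\mathbf{true}$. Both

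$$U=\mathbf{true};(a\wedge b);c;\mathbf{true}\qquad\text{and}\qquad V=\mathbf{true};a;(b\wedge c);\mathbf{true}$$

are critical. With $m$ propositions in place of three there are $2^{m-1}$ such movies, so we cannot just collect them. Nor can we always discover by queries what a frame hides: Section 5.1 shows that this can take exponentially many.

We therefore have to combine examples. FGS show that some temporal alignment of two examples gives a correct generalization. There are exponentially many alignments, and their LGG keeps them all.

Our learner aligns only *one state* of $U$ with an interval of $V$. Above, it intersects the state $a\wedge b$ with the interval $a;(b\wedge c)$, obtains $a;b$, and so recovers the target. There are only polynomially many such *splits*. The central fact (Theorem 6) is that one of them always makes progress when $V$ is not yet covered and belongs to the same disjunct as $U$. Each step of progress adds a state to the hypothesis, which can never have more states than the target.

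## 3. Representing Events with OMA

We number all results in one sequence. Proofs that are omitted from the main text appear in the appendices.

### 3.1 Timelines and Subsumption

A *state* is a finite set of propositions, read as a conjunction, and $\mathbf{true}$ is the empty state. A *timeline*, or MA formula, is a nonempty sequence of states $U=u_1;\ldots;u_m$. We write $|U|=m$ and $U_{c..d}=u_c;\ldots;u_d$.

A *witness* for $U\le V$ is a path of cells $(i,j)$ from $(1,1)$ to $(|U|,|V|)$ such that each step adds $(1,0)$, $(0,1)$, or $(1,1)$, and $u_i\supseteq v_j$ at every cell. We call $i$ the row and $j$ the column, and say that the cell *pairs* $u_i$ with $v_j$. We write $U\le V$, and say that $V$ *subsumes* $U$, when a witness exists.

FGS show that $U\le V$ holds exactly when every model of $U$ satisfies $V$, and that this is decidable in polynomial time. They also show that a model satisfies $V$ exactly when its sequence of frames $W$ has $W\le V$ (their Lemma 1, Proposition 2, and Theorem 9). We thus identify models with timelines. We use the words *movie* and *frame* when a timeline serves as an example.

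The relation $\le$ is reflexive and transitive. If $U\le V$ and $U'\le V'$, then $U;U'\le V;V'$. Duplicating a state gives an equivalent timeline.

A *segmentation* of $W$ is a sequence of index pairs $c_i\le d_i$, for $1\le i\le m$, with $c_1=1$, $d_m=|W|$, and $c_{i+1}\in\{d_i,d_i+1\}$.

**Lemma 1.** *For any segmentation, $W$ is equivalent to $W_{c_1..d_1};\ldots;W_{c_m..d_m}$. For timelines $B_1,\ldots,B_m$, we have $W\le B_1;\ldots;B_m$ iff some segmentation has $W_{c_i..d_i}\le B_i$ for every $i$.*

### 3.2 OMA Syntax and Semantics

An AMA formula is a conjunction of timelines. It is $k$-AMA if each timeline has at most $k$ states.

**Definition 1.** *An OMA formula is a finite set $\Gamma$ of timelines, read as a disjunction. It covers $W$ if $W\le\Phi$ for some $\Phi\in\Gamma$, and it defines the set of movies that it covers. Its size is $\sum_{\Phi\in\Gamma}|\Phi|$.*

**Proposition 2.** *IPEL and the nonempty OMA formulas define the same events.*

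The proof is in Appendix A. Throughout Section 4, $T$ is the target event and $\Gamma$ is a smallest OMA formula defining it. We write $s$ for the size of $\Gamma$ and $k\le s$ for the length of its longest timeline. We often use that $T$ is *closed under specialization*: if $U\le V$ and $V\in T$, then $U\in T$.

### 3.3 The Learning Model

We use the model of Angluin (1988). A *membership query* asks whether $W\in T$. An *equivalence query* proposes a hypothesis. If the hypothesis does not define $T$, the learner receives an arbitrary misclassified movie, called a *counterexample*.

A learner runs in polynomial time if its time at every point is polynomial in the size of the target, the number of propositions, and the size of the largest example so far. We write $\ell$ for the greatest length of an example and $n$ for the greatest number of propositions true in one of its frames. Our learner is not told $s$ or $k$.

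## 4. Splitting and Learning

We first study timelines that cannot be generalized by local steps. We then prove the splitting theorem and derive the learner from it.

### 4.1 Critical Timelines

A *merge* replaces two adjacent states by their intersection. A *deletion* removes one proposition from one state. The result of either operation subsumes the original timeline.

**Definition 2.** *A timeline $U\in T$ is tight if no merge of $U$ lies in $T$. It is critical if, in addition, no deletion from $U$ lies in $T$.*

**Lemma 3.** *Let $U$ be tight, and let $U\le V$ with $V\in T$.*

1. *Every witness for $U\le V$ contains a witness with exactly one cell in each column.*
2. *We can write $V=B_1;\ldots;B_{|U|}$, where each $B_i$ is a timeline whose states are subsets of $u_i$. In particular, $|U|\le|V|$.*
3. *If $U$ is critical and $|U|=|V|$, then $U=V$.*

**Proof:** Take a witness. While it has a $(1,0)$ step next to a $(0,1)$ step, in either order, remove the cell between them. This replaces the two steps by a $(1,1)$ step and leaves a witness.

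Suppose that a step from $(i,j)$ to $(i+1,j)$ remains. Neither neighboring step is a $(0,1)$ step, so these two cells are the only ones in rows $i$ and $i+1$. Since $u_i\cap u_{i+1}\supseteq v_j$, merging these rows gives a timeline subsumed by $V$. That timeline lies in $T$, contradicting tightness. So every step enters a new column, which proves (1).

For (2), let $B_i$ consist of the states paired with $u_i$. For (3), we have $v_i\subseteq u_i$ for all $i$. If some $p$ lay in $u_i\setminus v_i$, then deleting it would leave a timeline subsumed by $V$, contradicting criticality. □

The procedure condense in Figure 1 turns a positive example into a critical timeline.

**Lemma 4.** *Let $W\in T$ have at most $n$ propositions per state. Then* condense$(W)$ *returns a critical timeline that subsumes $W$, using at most $|W|+kn$ membership queries.*

### 4.2 The Splitting Theorem

Write $U\langle i\leftarrow Z\rangle$ for the result of replacing the state $u_i$ by the timeline $Z$. If all states of $Z$ are subsets of $u_i$, the result subsumes $U$. It may be merely equivalent to $U$, because neighboring states can absorb parts of $Z$. One might fear that several replacements, each without effect, could together generalize $U$. Tightness prevents this.

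**Lemma 5.** *Let $U=u_1;\ldots;u_m$ be tight. For each $i$, let $Z_i$ be a timeline whose states are subsets of $u_i$. If $U\langle i\leftarrow Z_i\rangle\le U$ for every $i$, then $Z_1;\ldots;Z_m\le U$.*

**Proof:** We use two consequences of tightness. First, adjacent states of $U$ differ, since merging equal states gives an equivalent timeline. Second, every witness for $U\le U$ contains all the cells $(j,j)$. This follows from Lemma 3(1), since the diagonal is the only path from $(1,1)$ to $(m,m)$ with one cell per column.

Fix $i$ and a witness for $U\langle i\leftarrow Z_i\rangle\le U$. Let $c_i,\ldots,d_i$ be the columns that meet the rows of $Z_i$. Then

$$Z_i\le U_{c_i..d_i}.$$

Now collapse the rows of $Z_i$ into a single row, dropping repeated cells. Since $u_i$ contains every state of $Z_i$, the result is a witness for $U\le U$. Its row $i$ occupies columns $c_i,\ldots,d_i$. This witness contains the diagonal, so

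$$c_i\in\{i-1,i\}\qquad\text{and}\qquad d_i\in\{i,i+1\}.$$

Moreover, $d_i=i+1$ implies $u_i\supseteq u_{i+1}$, and $c_i=i-1$ implies $u_i\supseteq u_{i-1}$.

We cannot have both $d_i=i+1$ and $c_{i+1}=i$, since that would give $u_i=u_{i+1}$. In the three remaining cases, $c_{i+1}\in\{d_i,d_i+1\}$. Also $c_1=1$ and $d_m=m$. So these indices form a segmentation of $U$, and Lemma 1 gives

$$Z_1;\ldots;Z_m\ \le\ U_{c_1..d_1};\ldots;U_{c_m..d_m}\ \le\ U.\qquad\square$$

**Definition 3.** *A split of $U$ by $V$ is a timeline*

$$U\langle i\leftarrow (u_i\cap v_c);(u_i\cap v_{c+1});\ldots;(u_i\cap v_d)\rangle,$$

*where $1\le i\le|U|$ and $1\le c\le d\le|V|$.*

There are at most $|U||V|^2$ splits, and each subsumes $U$.

**Theorem 6.** *Let $U$ be tight, and suppose that some $\Phi\in T$ subsumes both $U$ and $V$. If $V\not\le U$, then some split $S$ of $U$ by $V$ has $S\le\Phi$ and $S\not\le U$.*

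**Proof:** Let $m=|U|$. By Lemma 3, write $\Phi=B_1;\ldots;B_m$, where the states of $B_i$ are subsets of $u_i$. By Lemma 1, choose a segmentation of $V$ with $V_{c_i..d_i}\le B_i$. Define

$$Z_i=(u_i\cap v_{c_i});\ldots;(u_i\cap v_{d_i})\qquad\text{and}\qquad S_i=U\langle i\leftarrow Z_i\rangle.$$

Because $u_i$ contains every state of $B_i$, a witness for $V_{c_i..d_i}\le B_i$ is also a witness for $Z_i\le B_i$. We also have $u_j\le B_j$ for every $j$. Hence each split $S_i$ satisfies $S_i\le\Phi$.

Next, $V_{c_i..d_i}\le Z_i$ for every $i$, so $V\le Z_1;\ldots;Z_m$. If every $S_i$ satisfied $S_i\le U$, Lemma 5 would give $V\le U$, contrary to assumption. □

### 4.3 The Learning Algorithm

Figure 1 gives the learner. Each test of the form "∈ T" is a membership query. The subsumption tests need no queries.

```
condense(W)
    for each boundary between adjacent states of W, once
        if merging at that boundary gives a timeline ∈ T, perform the merge
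    for each state of W and each proposition in it, once
        if deleting it gives a timeline ∈ T, perform the deletion
    return W

update(H, W)                    // W ∈ T, and H does not cover W
    V := condense(W)
    for each U in H and each split S of U by V
        if S ≰ U and S ∈ T
            return H with U replaced by condense(S)
    return H with V added

learn()
    H := {}
    while the equivalence query for H returns a counterexample W
        H := update(H, W)
    return H
```

Figure 1: The OMA learner.

**Theorem 7.** *For every OMA target,* learn *halts in polynomial time after at most $s$ counterexamples and $O(s(\ell+kn+sk^2))$ membership queries. Each hypothesis covers only members of $T$, and covers everything that its predecessor covered. The output is the unique smallest OMA formula for $T$.*

**Proof:** We show that the following hold before and after every update.

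- (a) Every member of $H$ is critical.
- (b) No timeline in $T$ subsumes two members of $H$.

Both hold initially. By (a), $H$ covers only members of $T$. So any counterexample $W$ is positive, and update applies. Lemma 4 shows that update preserves (a).

Since $W\le V$ and $H$ does not cover $W$, we have $V\not\le U$ for all $U\in H$. There are two cases.

*Some $U$ is replaced by $U'=\mathrm{condense}(S)$.* Then $U\le S\le U'$. Any timeline that subsumes $U'$ also subsumes $U$, so (b) is preserved. Also $U'\ne U$, since $S\not\le U$. By Lemma 3, $|U'|>|U|$.

*The timeline $V$ is added.* Then no split passed the test. By Theorem 6, no timeline in $T$ subsumes both $V$ and an old member of $H$. So (b) is preserved.

In both cases the size of $H$ increases, and every covered movie remains covered.

At any point in the run, choose for each $U\in H$ a disjunct $\Phi_U\in\Gamma$ that subsumes it. These disjuncts are distinct by (b), and $|U|\le|\Phi_U|$ by Lemma 3. So $H$ has size at most $s$, and there are at most $s$ updates.

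The final $H$ defines $T$, so its size is exactly $s$. Thus every disjunct of $\Gamma$ is some $\Phi_U$, and $|U|=|\Phi_U|$. Lemma 3(3) gives $H=\Gamma$. Since $\Gamma$ was an arbitrary smallest formula, the smallest formula is unique.

Finally, every critical timeline has length at most $k$. An update therefore examines at most $sk^2$ splits, each of length less than $2k$, and calls condense at most twice. Lemma 4 gives the query bound. The remaining work consists of polynomially many intersections and subsumption tests. □

### 4.4 Learning from Random Positive Examples

Random demonstrations of the event can replace equivalence queries. Start with $H$ empty, read the examples in order, and call update on each one that is not yet covered.

**Theorem 8.** *Let $D$ be any distribution on $T$, and let $0<\epsilon,\delta<1$. Given membership queries and $N\ge\max\{2s,\,8\ln(1/\delta)\}/\epsilon$ independent examples from $D$, this procedure runs in polynomial time and returns a formula with no false positives. With probability at least $1-\delta$, its false-negative rate under $D$ is at most $\epsilon$.*

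**Proof:** The proof of Theorem 7 shows that there are at most $s$ updates and no false positives, and that the false-negative rate never increases.

Let $X_t=1$ if example $t$ causes an update or if the rate is already at most $\epsilon$ before that example. Let $X_t=0$ otherwise. Conditioned on any history, $X_t=1$ with probability at least $\epsilon$. So $\sum_t X_t$ stochastically dominates a binomial variable with parameters $N$ and $\epsilon$.

If the final rate exceeds $\epsilon$, this sum counts the updates and is at most $s\le\epsilon N/2$. By the Chernoff bound, that has probability at most $e^{-\epsilon N/8}\le\delta$. □

## 5. Limits on Learning

We now show that the linear number of counterexamples is necessary, and that the theorem is unlikely to extend to conjunction, to negation, or to learning without queries.

Each construction uses a finite set PROP of propositions. We write $[p,q,\ldots]$ or $[D]$ for the state that contains all of PROP *except* the propositions shown, and $*$ for PROP itself. A *defect* of a frame is a proposition that is false in it. A state *permits* the defects that it does not contain. So a frame can be paired with a state exactly when the state permits all of the frame's defects.

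The frame $*$ can be paired with any state, but the state $*$ can be paired only with the frame $*$. Call a run of consecutive frames or states *unbroken* if it does not contain $*$. Any witness pairs an unbroken run of frames with an unbroken run of states.

### 5.1 The Number of Counterexamples

For propositions $q_1,\ldots,q_t$ with $q_j\ne q_{j+1}$, call

$$\mathbf{true};[q_1];\ldots;[q_t];\mathbf{true}$$

a *lock*. A movie containing the frame $*$ satisfies every lock. In any other movie, the only frame that can be paired with the state $[q]$ is $[q]$. Such a movie satisfies the lock exactly when it contains $[q_1];\ldots;[q_t]$ consecutively, once adjacent duplicates are removed. So for fixed $t$, an unbroken movie of length $L$ satisfies at most $L$ locks. If there are at least two propositions, a lock viewed as a movie satisfies no other lock of the same length.

**Theorem 9.** *Consider any deterministic polynomial-time exact learner for OMA, with any hypothesis language. There is a constant $C$ such that, for all large $r$, the learner can be forced to take $r$ counterexamples on a target of size at most $Cr$.*

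**Proof:** Let the time bound have degree $c$. Use $r$ propositions, set $t=c+1$ and $C=t+2$, and take as targets the nonempty sets of at most $r$ locks. With counterexamples of length $C$, the learner runs for at most $Q=O(r^c)$ steps on these targets. There are at least $(r-1)^{c+1}$ locks, which exceeds $Q+r+2$ for large $r$.

An adversary marks locks as *revealed* or *excluded*. It answers a membership query with yes if the movie contains $*$ or satisfies a revealed lock. Otherwise it answers no and excludes every lock that the movie satisfies. Given an equivalence query, it returns an unmarked lock as the counterexample. It excludes this lock if the hypothesis covers it, and reveals it otherwise.

During the first $Q$ steps, and before the $r$th counterexample, at least two locks are unmarked. Adding either one to the revealed locks gives a target consistent with all answers. These two targets differ, so the learner cannot halt correctly. It also cannot exceed its time bound on them. It must therefore take $r$ counterexamples. At that point the revealed locks form a consistent target, or any one unmarked lock does if none was revealed. □

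The same adversary shows that membership queries alone need total length $\Omega(2^t)$ to identify one lock over three propositions.

### 5.2 Conjunctions of Short Timelines

We use a special case of the reductions of Angluin and Kharitonov (1995).

**Definition 4.** *A class of Boolean formulas reduces to a class of event formulas if the following exist for every number $m$ of variables and size bound $t$:*

1. *a polynomial-time map from assignments $x$ to movies $M_x$;*
2. *for each Boolean formula $F$ within these bounds, a polynomial-size event formula $E_F$ that covers $M_x$ iff $F(x)=1$;*
3. *a polynomial-time procedure that decides whether $E_F$ covers an arbitrary movie, using at most one membership query to $F$.*

*The algorithms in (1) and (3) receive $m$ and $t$ but not $F$.*

By direct simulation, a polynomial-time predictor for the event class then gives one for the Boolean class. Here a predictor sees random labeled examples from an arbitrary distribution, may ask membership queries, and may use any polynomial-time evaluable hypothesis. An exact learner with such hypotheses yields a predictor (Angluin, 1988).

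We begin with 3-AMA, the class that performs best in the experiments of FGS.

**Theorem 10.** *CNF reduces to 3-AMA.*

**Proof:** Let PROP have one proposition for each literal, and one more proposition $\#$. Write $\bar\lambda$ for the literal opposite to $\lambda$. Add the tautological clauses $\{x_i,\neg x_i\}$ to $F$, and define

$$E_F=\bigwedge_{\lambda}(\lambda;\bar\lambda)\ \wedge\bigwedge_{K\in F}(\mathbf{true};[K];\mathbf{true}).$$

Let $M_x=[\#];[\lambda_1];\ldots;[\lambda_m];[\#]$, where the $\lambda_i$ are the literals true under $x$.

Given a movie $W$, first test the timelines $\lambda;\bar\lambda$ and those of the tautological clauses. These do not depend on $F$. Reject if one fails. Otherwise, accept if $W$ contains $*$, since that frame satisfies every clause timeline.

In the remaining case, two opposite literals cannot both occur as defects. For if $\lambda$ is a defect no later than $\bar\lambda$ is, then $\lambda;\bar\lambda$ fails. The tautological clauses now show that exactly one literal of each variable occurs as a defect, and that it is the only defect of some frame. These literals determine an assignment $x$.

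The timeline for $K$ holds iff some frame has all its defects in $K$. Every frame has a defect, so this happens iff $K$ contains a literal true under $x$. The answer is therefore $F(x)$. The movie $M_x$ falls under this last case and determines $x$. □

Angluin and Kharitonov (1995) show that membership queries do not help to predict CNF or DNF, provided that one-way functions secure against polynomial-size circuits exist. Daniely and Vardi (2021) show that DNF, and hence CNF, is not learnable in polynomial time without queries, under their assumption on local pseudorandom generators with polynomial stretch.

### 5.3 Conjunctions of Two Timelines

For long timelines, a single conjunction already gives a stronger form of hardness. We need two lemmas.

Let $F$ be a formula over $m$ variables with binary $\wedge$ and $\vee$ gates and literals at its leaves. By replacing leaves $\lambda$ with $\lambda\wedge\lambda$, we may assume that it has exactly $t$ leaves. Put $N=mt$. For an assignment $x$, let $x^t\in\{0,1\}^N$ consist of $t$ copies of $x$. Introduce symbols $0_i$ and $1_i$ for $1\le i\le N$. For $y\in\{0,1\}^N$, let $\mathrm{str}(y)$ be the string whose $i$th symbol is $0_i$ or $1_i$ according to $y_i$.

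**Lemma 11.** *There is a string $\sigma_F$ of length at most $2Nt$ such that $\mathrm{str}(x^t)$ is a subsequence of $\sigma_F$ iff $F(x)=1$.*

The second lemma uses two marker propositions to isolate an unbroken part of a movie.

**Lemma 12.** *Let $\Phi=A;[b];X;[e];B$ begin and end with $*$, and suppose that no state of $A$, $X$, or $B$ permits defect $b$ or $e$. Fix a witness for $W\le\Phi$. Then either $W\le e;*;b$, or*

$$W=W_1;[b];Y;[e];W_2,$$

*where $Y$ is unbroken, $Y\le X$, and the frames paired with states of $X$ are exactly those of $Y$.*

**Theorem 13.** *Boolean formulas reduce to conjunctions of two timelines, one of which does not depend on the formula. Hence such conjunctions are not predictable in polynomial time with membership queries if any one of the following is intractable: inverting RSA, factoring Blum integers, or deciding quadratic residuosity.*

**Proof:** Angluin and Kharitonov (1995) prove that Boolean formulas are not predictable with membership queries under each of these assumptions. So it suffices to give the reduction. We first build an event $C\wedge\Gamma_F$, with $C$ a fixed timeline and $\Gamma_F$ in OMA. We then remove the disjunction.

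*Step 1.* Use the propositions $z$ and $b_i,e_i,0_i,1_i$ for $1\le i\le N$. For a symbol $a\in\{0_i,1_i\}$, define its *block* to be

$$[b_i];[z];[z,a];[z];[e_i];*.$$

For a string $\sigma$, let $\mathrm{enc}(\sigma)$ be $*$ followed by the blocks of its symbols. Let $C=*;C_1;\ldots;C_N$, where

$$C_i=[b_i];[z];[z,0_i];[z,1_i];[z];[e_i];*.$$

Let $\Gamma_F$ be the disjunction of $\mathrm{enc}(\sigma_F)$ and the following *escapes*, which do not depend on $F$:

- the timeline $e_i;*;b_i$, for each $i$;
- the single state $0_i\wedge1_j$, for each ordered pair of positions $i,j$ that hold copies of the same variable, including $i=j$.

Given a movie $W$, reject if $W\not\le C$. Otherwise, accept if $W$ satisfies an escape.

Suppose that neither happens. Apply Lemma 12 for each $i$, with one fixed witness for $W\le C$. This gives unbroken runs $R_i=[b_i];Y_i;[e_i]$, occurring in order. Every frame with defect $0_i$ or $1_i$ lies in $R_i$. At least one of these defects occurs, since the escape $0_i\wedge1_i$ fails.

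Any witness for $W\le\mathrm{enc}(\sigma_F)$ must pair $R_i$ with states of a single block. That block permits only one of $0_i$ and $1_i$. So if some $R_i$ has both defects, we reject.

Otherwise the defects determine $y\in\{0,1\}^N$. The escape $0_i\wedge1_j$ holds exactly when $y_i=1$ and $y_j=0$. All escapes fail, so $y=x^t$ for some $x$. We claim that $W\le\mathrm{enc}(\sigma_F)$ iff $F(x)=1$.

If there is a witness, the blocks paired with $R_1,\ldots,R_N$ spell out $\mathrm{str}(y)$ as a subsequence of $\sigma_F$. Lemma 11 gives $F(x)=1$.

Conversely, suppose that $F(x)=1$. In each $C_i$, replace the state that permits the absent defect by $[z]$. This preserves the witness for $W\le C$, and removing duplicate states shows that $W\le\mathrm{enc}(\mathrm{str}(y))$. By Lemma 11, $\mathrm{str}(y)$ is a subsequence of $\sigma_F$. Pairing the unused blocks with frames $*$ gives $\mathrm{enc}(\mathrm{str}(y))\le\mathrm{enc}(\sigma_F)$. This proves the claim.

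Thus one query to $F$ decides $C\wedge\Gamma_F$. The movie $M_x=\mathrm{enc}(\mathrm{str}(x^t))$ satisfies $C$ and no escape, and it determines $x$.

*Step 2.* Write $\Gamma_F=G_1\vee\cdots\vee G_r$. Add three new propositions $b,e,g$, and from now on interpret $*$ and brackets in the enlarged PROP. For a timeline $X$ over the old propositions, let $X^+$ be $X$ with $b$ and $e$ added to every state. It is unbroken, because every state omits $g$. Define

$$\begin{aligned}
\mathrm{wrap}(X)&=[b];X^+;[e];*,\\
\Phi_0&=*;\mathrm{wrap}(C),\\
\Phi_1&=*;e;*;b;*;\mathrm{wrap}(G_1);\ldots;\mathrm{wrap}(G_r).
\end{aligned}$$

The event is $\Phi_0\wedge\Phi_1$, and it has polynomial size.

Given $W$, reject if $W\not\le\Phi_0$. Otherwise $W$ begins and ends with $*$. If $W\le e;*;b$, then these two frames can be paired with the remaining states of $\Phi_1$, so we accept.

In the remaining case, Lemma 12 gives $W=W_1;[b];Y;[e];W_2$ with $Y$ unbroken and $Y\le C^+$. The frames of $W_1$ are $*$ or $[b]$, and those of $W_2$ are $*$ or $[e]$. Let $Y^-$ be $Y$ restricted to the old propositions, so that $Y^-\le C$. We claim that $W\le\Phi_1$ iff $\Gamma_F$ covers $Y^-$.

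If $Y^-\le G_j$, then $W\le *;\mathrm{wrap}(G_j)\le\Phi_1$.

Conversely, a witness for $W\le\Phi_1$ pairs $[b];Y;[e]$ with an unbroken run of states. Some state of the run permits defect $b$, and some state permits defect $e$. The run must therefore be $[b];G_j^+;[e]$ for some $j$. The frames $[b]$ and $[e]$ can be paired only with its two end states. Each frame of $Y$ has a defect other than $b$ and $e$, so it cannot be paired with either end state. Hence $Y\le G_j^+$, and $Y^-\le G_j$.

We can therefore answer by applying the procedure of Step 1 to $Y^-$. Finally, encode $x$ by $*;\mathrm{wrap}(M_x)$. This movie falls under the last case, with $Y^-=M_x$. □

### 5.4 Passive Learning and Negation

**Proposition 14.** *Under any one of the assumptions of Theorem 13, single timelines are not predictable in polynomial time from random labeled examples alone. If states may contain negated propositions, then DNF reduces to disjunctions of two-state timelines.*

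**Proof:** Step 1 above shows that $M_x\le\mathrm{enc}(\sigma_F)$ iff $F(x)=1$. So a predictor for timelines that asks no queries would predict Boolean formulas.

For the second claim, take the disjunction of the timelines $\tau;\mathbf{true}$ over the terms $\tau$ of a DNF formula. It covers a movie iff the first frame satisfies the formula. □

## 6. Practical Extensions

### 6.1 Physically Possible Frames

Deleting a proposition can produce an impossible frame. For example, it may say that a hand supports a block although the block is not supported. We can avoid deletions at polynomial cost.

**Proposition 15.** *If the deletion loop is removed from* condense*, the learner still identifies every OMA target in polynomial time, after at most $s(kn+1)$ counterexamples. Every frame in a query is then an intersection of frames from counterexamples.*

**Proof:** Theorem 6 and the bound on the size of $H$ use only tightness. So the invariants of Theorem 7 hold with "tight" in place of "critical."

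When $U$ is replaced by $U'$, we still have $U\le U'$ and $U\ne U'$. By Lemma 3(2), either $U'$ is longer, or it has the same length and fewer occurrences of propositions. A member of $H$ thus takes at most $kn+1$ values at each length. The lengths of the members sum to at most $s$, which gives the bound. Merges and splits create frames only by intersection. □

The models of a Horn theory are closed under intersection. So if the observed frames obey a Horn theory, all queried frames obey it too, even though the learner does not know the theory.

### 6.2 Relational Data

In a relational movie, frames are sets of ground atoms. In a relational OMA formula, states are sets of atoms over variables. The formula covers $W$ if $W\le\Phi\theta$ for some disjunct $\Phi$ and some substitution $\theta$ of objects for variables. Unary predicates can mark designated roles.

The correspondence heuristic of FGS takes time exponential in the number of unannotated objects in a movie. With queries, only the number of variables in the definition enters the exponent.

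**Proposition 16.** *A relational OMA formula with $s$ states and at most $b\ge1$ variables per timeline is exactly learnable from membership queries and at most $b^bs$ counterexamples, all positive. No object correspondence is needed. The time is polynomial in $b^bs$ and the size of the counterexamples.*

**Proof:** Given a positive example, try once to remove each object, along with all atoms that mention it. Keep each removal that leaves a positive example.

At most $b$ objects survive. Otherwise some survivor would lie outside the range of a substitution that witnesses the final movie. That substitution would also have witnessed the earlier query that removed this object. Rename the survivors $1,2,\ldots$.

On movies over the objects $1,\ldots,b$, the target is the propositional disjunction of its substitution instances. This has size at most $b^bs$. Run the learner of Figure 1 on it, replacing objects by variables in each equivalence query.

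The lifted hypothesis covers only positive movies, because substitutions compose. So every counterexample is positive. After removal and renaming, it is not covered by $H$, since otherwise the lifted hypothesis would have covered the original. Theorem 7 now applies. □

## 7. Related Work

We discuss work on learning temporal formulas and then the sources of our techniques.

### 7.1 Learning Temporal Patterns

**Temporal logics.** The closest results are those of Fortin et al. (2022) and Jung et al. (2023). They give polynomial-time membership-query learners for path queries built from "next" and "eventually," given a safety condition or a size bound. For "until," they give polynomial characterizations by examples of a restricted class called peerless queries. Their classes have no disjunction, and their polynomial-time learners do not handle conditions that must hold throughout an interval. Their results are incomparable with ours, since they allow "next" and use no equivalence queries.

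Ten Cate et al. (2026) show that every fragment of LTL generated by a set of operators containing "until" lacks finite characterizations over finite words. Camacho and McIlraith (2019) and Roy and Huang (2026) actively learn general temporal formulas by SAT solving and by enumeration, without polynomial time bounds. We know of no earlier polynomial-time exact learner even for a single unrestricted timeline.

**Subsequences.** Matsumoto and Shinohara (1996) learn unions of subsequence languages from membership and equivalence queries. There, distinct pattern symbols occupy distinct positions, and the gaps are unconstrained. In a timeline, one frame can hide many states and one state can constrain many frames. This is why we need splitting.

**Finite-state machines.** OMA events are regular, but the algorithm of Angluin (1987) is polynomial only in the size of the alphabet and of the smallest deterministic automaton. Both can be exponential here. Consider $\mathbf{true};(a\wedge p);b$ followed by $t-1$ copies of $a;b$. Take a movie $w_1;b;\ldots;w_t;b$ with each $w_i\in\{a,\,a\wedge p\}$, and append $i-1$ copies of $a;b$. The result is covered iff $w_i=a\wedge p$. So a deterministic automaton for this timeline needs $2^t$ states.

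### 7.2 Sources of the Techniques

Timelines, witnesses, and generalization by intersecting aligned states come from FGS. Their Lemma 5 shows that some complete alignment of two examples generalizes correctly. Our Lemma 5 and Theorem 6 are what remove the need to find one.

Minimizing a positive example by queries goes back to the monotone DNF algorithms of Valiant (1984) and Angluin (1988). The loop that either refines a stored example or adds a new one follows Angluin, Frazier, and Pitt (1992). Frazier and Pitt (1996) and ten Cate, Dalmau, and Kolaitis (2013) combine generalization with pruning, and we follow them in measuring progress by the size of pruned examples. Removing irrelevant objects by queries appears in Khardon (1999).

Angluin, Aspnes, Eisenstat, and Kontorovich (2013) encode formulas by subsequence tests to prove hardness of passive learning. Lemma 11 and the first part of Proposition 14 adapt that idea. Padding one pattern so that it simulates a disjunction was used by Miklau and Suciu (2004) for query containment and by Bringmann (2014) for the Fréchet distance. The additional work in Theorem 13 lies in answering membership queries on arbitrary movies.

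## 8. Conclusion

We have shown that disjunctions of timelines can be learned in polynomial time from positive examples and membership queries. The exact learner needs only linearly many counterexamples, and it returns the smallest definition. Table 1 summarizes the results. The contrast between the two connectives is sharp: any number of disjuncts can be learned efficiently, while two conjuncts are cryptographically hard.

| Class | Without membership queries | With membership queries |
|---|---|---|
| One timeline | Formula-hard | Polynomial |
| OMA | Formula-hard | Polynomial |
| Conjunction of two timelines | Formula-hard | Formula-hard |
| 3-AMA | CNF-hard | CNF-hard |
| OMA with negation | Formula-hard | DNF-hard |

Table 1: Complexity of learning, relative to the size of a definition in the given class. "X-hard" means at least as hard as predicting the Boolean class X in the same model.

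We have not evaluated the learner on video, and our analysis assumes that queries are answered correctly. Two theoretical questions also remain open. One is whether the factor $b^b$ in Proposition 16 can be made polynomial. The other is whether a single timeline with negation can be learned in polynomial time with queries.

## Appendix A. Internal Positive Event Logic

IPEL formulas are built from $\mathbf{true}$ and propositions using $\vee$, $\Diamond_r$, and $\wedge_r$. A set of relations in a subscript abbreviates a disjunction. A proposition must hold throughout the current interval.

The formula $\Diamond_rE$ says that $E$ holds on an interval that bears relation $r$ to the current one. Here $r$ is one of $\mathsf s$ (prefix), $\mathsf f$ (suffix), $\mathsf d$ (subinterval), or $=$.

The formula $E\wedge_rE'$ says that $E$ and $E'$ hold on intervals $[c,d]$ and $[c',d']$ that stand in relation $r$ and together span the current interval. Here $r$ may also be $\mathsf m$ ($c'\in\{d,d+1\}$), $\mathsf b$ ($d\le c'$), $\mathsf o$ ($c\le c'\le d\le d'$), or the inverse of any of these seven relations. As in FGS, the relations are non-strict.

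**Proof of Proposition 2:** Timelines are built using $\wedge_=$ and $\wedge_{\mathsf m}$, so every nonempty OMA formula is in IPEL.

For the converse, all the operators distribute over $\vee$. It therefore suffices to apply each one to timelines $U$ and $V$. The conjunction $U\wedge V$ is a finite disjunction of timelines by Proposition 6 of FGS. Lemma 1 gives

$$\Diamond_=U\equiv U,\quad \Diamond_{\mathsf s}U\equiv U;\mathbf{true},\quad \Diamond_{\mathsf f}U\equiv\mathbf{true};U,\quad \Diamond_{\mathsf d}U\equiv\mathbf{true};U;\mathbf{true}.$$

For these four relations, $U\wedge_rV\equiv(\Diamond_rU)\wedge V$. Also $U\wedge_{\mathsf m}V\equiv U;V$ and $U\wedge_{\mathsf b}V\equiv U;\mathbf{true};V$. Finally,

$$U\wedge_{\mathsf o}V\equiv\bigvee_{i,j}\ U_{1..i};\,(U_{i..|U|}\wedge V_{1..j});\,V_{j..|V|}.$$

From left to right, choose $u_i$ paired with the first frame of the overlap and $v_j$ paired with its last frame. From right to left, take the middle segment as the overlap, and use that duplicating $u_i$ or $v_j$ preserves meaning. An inverse relation exchanges the arguments. □

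## Appendix B. Omitted Proofs

**Proof of Lemma 1:** The concatenated segments differ from $W$ only by duplicated states. This proves the first claim, and with it the backward direction of the second. For the forward direction, take a witness and let $c_i,\ldots,d_i$ be the rows that meet the columns of $B_i$. The part of the path in those columns witnesses $W_{c_i..d_i}\le B_i$. The step from $B_i$ into $B_{i+1}$ advances by zero rows or one row, so the indices form a segmentation. □

**Proof of Lemma 4:** Every accepted operation generalizes the timeline and keeps it in $T$. Suppose that an operation is rejected because its result $X$ is not in $T$. Applying the same operation after further merges and deletions gives a timeline $X'$ obtainable from $X$ by merges and deletions. Thus $X\le X'$. Since $T$ is closed under specialization, $X'\notin T$.

So no operation needs to be tried twice. The timeline is tight after the first loop and critical after the second. The first loop asks $|W|-1$ queries. By Lemma 3, applied to a disjunct of $\Gamma$, it leaves at most $k$ states. The second loop therefore asks at most $kn$ queries. □

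**Proof of Lemma 11:** Assign the $j$th group of $m$ positions to the $j$th leaf from the left. For a subformula $G$, let $\alpha_G$ list $0_i1_i$ for all positions $i$ of its leaves, in increasing order. Let $y_G$ be the part of $\mathrm{str}(x^t)$ on those positions. It is always a subsequence of $\alpha_G$.

For a leaf $G$, obtain $\sigma_G$ from $\alpha_G$ by removing the symbol that falsifies the literal. For gates, define

$$\sigma_{G\wedge G'}=\sigma_G\,\sigma_{G'}\qquad\text{and}\qquad\sigma_{G\vee G'}=\sigma_G\,\alpha_{G'}\,\alpha_G\,\sigma_{G'}.$$

We show by induction that $y_G$ is a subsequence of $\sigma_G$ iff $G(x)=1$. This is immediate for leaves. It holds for conjunctions because $G$ and $G'$ use disjoint symbols.

Consider a disjunction. If $G$ is true, use $\sigma_G\alpha_{G'}$, and if $G'$ is true, use $\alpha_G\sigma_{G'}$. Conversely, suppose that $y_Gy_{G'}$ is a subsequence and $G$ is false. The last symbol of $y_G$ must then be matched in $\alpha_G$. So $y_{G'}$ is matched within $\sigma_{G'}$, and $G'$ is true.

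The leaves contribute at most $2N$ symbols in total, and each of the $t-1$ gates adds at most $2N$. □

**Proof of Lemma 12:** The movie $W$ begins and ends with $*$. If no frame has defect $b$, pair the first frame with $e;*$ and all frames with $b$. This gives $W\le e;*;b$. The case in which no frame has defect $e$ is symmetric.

Otherwise, each frame with defect $b$ is paired only with the state $[b]$, and so equals $[b]$. The same holds for $e$. All the former frames precede all the latter. Let $Y$ consist of the frames strictly between the last $[b]$ and the first $[e]$.

If $Y$ contains $*$, then $e$ holds up to that frame and $b$ holds from it onward. Again $W\le e;*;b$.

If not, every frame of $Y$ has a defect other than $b$ and $e$. It cannot be paired with $[b]$ or $[e]$, so by monotonicity of the path it is paired only with states of $X$. The two frames that border $Y$ are paired only with $[b]$ and $[e]$. Hence states of $X$ are paired only with frames of $Y$. So $Y$ is nonempty, and the witness restricts to one for $Y\le X$. □
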